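# A CUBE-ROOT LAW FOR HIERARCHICAL INDICES ON GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative retrieval stores items in a balanced tree of width $k$ and depth $L$. Each layer is itself an index, whose Average Partition Entropy (APE) is the smallest loss a decoder can reach on it. We ask whether all layers of one tree can be good indices at once, and what is lost by optimizing them in turn. We study isotropic Gaussian queries and items with a fixed correlation, in dimension at least $R^2$, where $R=L\log k$ tends to infinity. The best flat index lies $\Theta(\log R)$ above the information-theoretic floor. When $\log k\le L^2$, we prove that the best tree lies $\Theta(R^{1/3})$ above the floor at its worst layer. The lower bound covers all measurable balanced trees. A balanced tree with convex nodes lies $\Omega(L)$ above the floor at its last layer. For $k=2$, exact layer-by-layer minimization of APE always produces orthogonal hyperplane splits and incurs this linear loss. The cube-root law also holds for squared error, when a Gaussian vector of dimension at least $L^2$ is described one bit at a time for $L$ bits.

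## 1 INTRODUCTION

A generative retriever names each item by a sequence of tokens and predicts that sequence from the query. The first $l$ tokens partition the items into $k^l$ buckets, so one set of identifiers defines $L$ nested indices.

### 1.1 PRIOR METHODS AND LIMITATIONS

Li et al. (2025) introduce APE and formulate index construction as minimizing it over balanced partitions. Their method, URI, learns one layer, fixes its assignments, and moves to the next. They leave the simultaneous generation of several layers to future work.

This procedure can lose in two ways. The best partitions of different sizes may not fit into one tree, and a layer chosen for its own APE may be a poor foundation for later layers. Existing theory does not quantify the first loss for Gaussian data. Such data are *successively refinable* (Equitz & Cover, 1991; Charvin et al., 2023), which suggests that nesting is free. However, those results ignore lower-order terms, and they do not determine the overhead as the number of layers grows.

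### 1.2 OUR SOLUTION

We measure how far each layer lies above a floor that no index can beat. This excess is an average distance between buckets and translated Gaussians.

Suppose that $n$ layers, spaced $B$ nats apart, all have excess about $D$. Inside a deep bucket, the ancestors then confine $n$ nearly orthogonal linear functions of the item to ranges of size $D$. Under a Gaussian, these functions would fluctuate by $\sqrt B$. Hence either $D\gtrsim\sqrt B$, or the bucket differs from a Gaussian in $n$ directions and $D\gtrsim n$. Taking $nB=R$ and balancing the two bounds gives the cube root. A branching random walk supplies a tree that attains it.

### 1.3 OUR CONTRIBUTIONS

For the Gaussian model of Section 3, we prove the following.

- The best tree loses $\Theta(R^{1/3})$ against separately optimized layers, when $\log k\le L^2$ and the dimension is at least $R^2$. In every tree, all but an arbitrarily small fixed fraction of the layers lose at least this order.
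- Balanced trees with convex nodes have excess at least linear in their depth, in every dimension.
- For $k=2$ and dimension at least $L$, we identify every outcome of exact layer-by-layer optimization and compute its APE.
- For squared error, the overhead of describing a Gaussian vector bit by bit is $\Theta(L^{1/3})$ in dimension at least $L^2$.

## 2 RELATED WORK

**Successive Refinement** Equitz & Cover (1991) prove that the Gaussian source can be refined without first-order rate loss. No et al. (2016) extend this to second order for two layers and give constructions with a growing number of layers. Charvin et al. (2023) study refinement of the information bottleneck, including the Gaussian case. We know of no earlier lower bound of order $L^{1/3}$ for arbitrary nested quantizers. We borrow the term *price of hierarchy* from clustering, where it denotes a worst-case ratio (Arutyunova & Röglin, 2022).

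**Informative Partitions** Our floor is the Gaussian strong data-processing inequality (Erkip & Cover, 1998). Kindler et al. (2015) prove that halfspaces are the most informative Gaussian sets of a given measure, which settles the first layer of a binary tree. To reach deeper layers, we adapt the martingale method of Eldan (2015) to Gaussians restricted to convex sets. Hyperplane hashing is due to Charikar (2002). Chandar & Tchamkerten (2014) show, on the Boolean cube, that joint quantization can be more informative than coordinatewise quantization.

**Branching Random Walks** Fang & Zeitouni (2010) and Faraud et al. (2012) show that the path which stays closest to the frontier of a branching random walk for $n$ steps lags by order $n^{1/3}$. Our upper bound combines this phenomenon with random tree coding (Jelinek, 1969). Their lower bounds concern independent edge labels, so they do not constrain a designed or learned index.

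## 3 A MEASURE OF HIERARCHY: EXCESS APE

Logarithms are natural. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. A query $X$ and a positive item $Y$ are drawn as

$$Y=\rho X+\sigma G,\qquad X,G\sim\gamma\text{ independent}.$$

This is the population version of a dual-tower model, since the items relevant to $x$ have density proportional to $\exp(\rho\langle x,y\rangle/\sigma^2-|y|^2/2\sigma^2)$.

An *index* with $K$ buckets is a measurable partition of $\mathbb R^d$ into sets of measure $1/K$. Its APE is the mean entropy of a query's distribution over the buckets:

$$APE(\mathrm{Idx})=H(\mathrm{Idx}(Y)\mid X).$$

Let $\mathrm{OPT}(K)$ be the infimum of APE over such indices. It is at least the floor $\sigma^2\log K$, as Lemma 1 also shows.

A *tree index* of width $k\ge2$ is a sequence $\mathrm{Idx}_1,\dots,\mathrm{Idx}_L$ in which $\mathrm{Idx}_l$ has $k^l$ buckets and refines its predecessor. Its root is $\mathbb R^d$. With $R_l=l\log k$ and $R=R_L$, the *excess* of layer $l$ is

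$$\Delta_l=APE(\mathrm{Idx}_l)-\sigma^2R_l. \tag{1}$$

Throughout, $c$ and $C$ are positive constants that depend at most on $\rho$ and may change between occurrences.

## 4 METHODOLOGY

### 4.1 PROBLEM FORMULATION AND MOTIVATION

We compare one tree with $L$ separately optimized indices:

$$\mathrm{Price}(k,L)=\inf_{\text{trees}}\ \max_{l\le L}\ \big[APE(\mathrm{Idx}_l)-\mathrm{OPT}(k^l)\big]. \tag{2}$$

The flat baseline is close to the floor. This follows from random coding and the halfspace theorem, and we do not claim it as new. Appendices C and D include a proof.

**Proposition 1.** *If $K\ge2$ and $d\ge(\log K)^2$, then*

$$c\log(2+\log K)\le \mathrm{OPT}(K)-\sigma^2\log K\le C\log(2+\log K).$$

Any flat index with $k^l$ buckets can be completed to a tree by grouping and splitting buckets. Any single layer can therefore have logarithmic excess. The question is whether many layers can.

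### 4.2 ARBITRARY TREES

**Theorem 1.** *For all $d,k,L$ and $\varepsilon\in(0,1]$, every tree index has fewer than $\varepsilon L$ layers satisfying*

$$\Delta_l<c\,\varepsilon^2\min\{L,R^{1/3}\}-1.$$

The theorem places no restriction on the shape of the buckets, so it applies to decoders of any capacity. Appendix B gives the proof.

**Theorem 2.** *For all $d,k,L$, there is a tree index with*

$$\Delta_l\le C\big(R^{1/3}+R^2/d\big)\qquad\text{for every }l\le L.$$

The construction places a random vector on each edge of a binary tree. An item chooses the path whose cumulative inner product with it has the smallest maximum shortfall from a linear target. The leaves are then recut into exactly balanced buckets. Appendix C gives the details.

### 4.3 LAYER-BY-LAYER TREES

Call a tree *greedy* if each $\mathrm{Idx}_l$ minimizes APE among the indices with $k^l$ buckets that refine the previous layer. This idealizes the training order of URI by solving every layer exactly.

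Let $\Phi$ be the standard normal CDF, $N$ a standard normal variable, and $\eta(p)=-p\log p$. Define

$$\psi(p)=\mathbb E\,\eta\!\left(\Phi\!\left(\frac{\Phi^{-1}(p)+\rho N}{\sigma}\right)\right),\qquad \lambda_k=k\psi(1/k)-\sigma^2\log k. \tag{3}$$

**Theorem 3.**

*(a) In every dimension, if all nodes above layer $l$ of a tree index are convex, then $\Delta_l\ge l\lambda_k$. Moreover, $\lambda_k\ge c\log(2+\log k)$.*

*(b) Let $k=2$ and $d\ge L$. Up to null sets, a tree is greedy if and only if every internal node is split by a hyperplane through the origin whose normal is orthogonal to those of its ancestors. Every such tree has $\Delta_l=l\lambda_2$ for all $l$.*

Part (a) covers balanced hierarchical clustering by nearest centroids, with or without additive offsets, because its nodes are intersections of halfspaces. Appendix D gives the proof.

## 5 ANALYSIS

We use the theorems to answer three questions.

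**RQ1** What does nesting cost?

**RQ2** What does layer-by-layer optimization cost?

**RQ3** Is the cube root specific to APE?

### 5.1 THE COST OF NESTING

**Corollary 1.** *Fix $\rho$. If $\log k\le L^2$ and $d\ge R^2$, then $\mathrm{Price}(k,L)=\Theta(R^{1/3})$ as $R\to\infty$.*

Indeed, the assumption on $k$ gives $R^{1/3}\le L$. By Proposition 1, the bracket in (2) differs from $\Delta_l$ by $O(\log R)$. Theorems 1 and 2 then give the two bounds.

### 5.2 THE COST OF GREEDINESS

Let $k=2$ and $d\ge L^2$. By Theorem 3 and Proposition 1, a greedy tree satisfies

$$\lim_{L\to\infty}\frac{APE(\mathrm{Idx}_L)}{\mathrm{OPT}(2^L)}=\frac{2\psi(1/2)}{\sigma^2\log 2}>1.$$

The event $|N|\le\sigma$ in (3) shows that $\psi(1/2)$ is at least an absolute constant times $\sigma$. The limit is therefore unbounded as $\rho\to1$. For the tree of Theorem 2, the same limit is $1$.

Thus an unrestricted indexer that optimizes binary layers in turn does no better than reading the signs of $L$ coordinates. Approaching the optimum requires non-convex internal nodes.

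### 5.3 SQUARED ERROR

An *embedded quantizer* maps $Y\sim\gamma$ to $L$ bits, which need not be balanced. Let $T_l$ denote the first $l$ bits. Shannon's lower bound on the squared error at $l$ bits is $d\,2^{-2l/d}$.

**Corollary 2.** *If $d\ge L^2$, then as $L\to\infty$,*

$$\inf_{\text{embedded quantizers}}\ \max_{l\le L}\Big(\mathbb E\big|Y-\mathbb E[Y\mid T_l]\big|^2-d\,2^{-2l/d}\Big)=\Theta(L^{1/3}).$$

Appendix E gives the proof.

## 6 CONCLUSION AND FUTURE WORK

On high-dimensional isotropic Gaussian data with binary tokens, the excess APE has order $\log L$ for the best flat index, $L^{1/3}$ for the worst layer of the best tree, and $L$ for a greedy tree. These are asymptotic statements about a population model. They do not predict performance at the depth $L=2$ used by Li et al. (2025), and they concern APE itself, not URI's surrogate loss. The leading constant of the cube-root law and the form of greedy trees for $k\ge3$ remain open.

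## REFERENCES

- Arutyunova and Röglin (2022). The price of hierarchical clustering. arXiv:2205.01417.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chandar and Tchamkerten (2014). Most informative quantization functions. *ITA Workshop*.
- Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Charvin, Catenacci Volpi and Polani (2023). Exact and soft successive refinement of the information bottleneck. *Entropy*.
- Eldan (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*
- Equitz and Cover (1991). Successive refinement of information. *IEEE Trans. Inf. Theory*.
- Erkip and Cover (1998). The efficiency of investment information. *IEEE Trans. Inf. Theory*.
- Fang and Zeitouni (2010). Consistent minimal displacement of branching random walks. *Electron. Commun. Probab.*
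- Faraud, Hu and Shi (2012). Almost sure convergence for stochastically biased random walks on trees. *Probab. Theory Relat. Fields*.
- Guo, Shamai and Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Jelinek (1969). Tree encoding of memoryless time-discrete sources with a fidelity criterion. *IEEE Trans. Inf. Theory*.
- Kindler, O'Donnell and Witmer (2015). Remarks on the Most Informative Function Conjecture at fixed mean. arXiv:1506.03167.
- Li, Zheng, Lian, Liu, Bao, Yu, Song, Li and Gai (2025). Making Transformer decoders better differentiable indexers. *ICLR*.
- No, Ingber and Weissman (2016). Strong successive refinability and rate-distortion-complexity tradeoff. *IEEE Trans. Inf. Theory*.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*

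# APPENDIX

## A NOTATIONS AND TOOLS

We write $\phi$ for the standard normal density and $\mathrm{KL}$ for relative entropy. We use the following published results.

**(F1)** If $f$ is $\Lambda$-Lipschitz, then $|\mathbb E_\mu f-\mathbb E_\gamma f|\le\Lambda\sqrt{2\,\mathrm{KL}(\mu\|\gamma)}$. This follows from Talagrand (1996). In particular, $\mathrm{KL}(\mu\|\gamma)$ is at least half the squared norm of the mean of $\mu$.

**(F2)** If $Y$ has finite second moment and $G\sim\gamma$ is independent of it, then $\frac{d}{dt}I(Y;\sqrt tY+G)=\frac12\mathbb E|Y-\mathbb E[Y\mid\sqrt tY+G]|^2$ (Guo et al., 2005).

**(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A real variable whose density is $\phi$ times a log-concave function has the form $\Psi(N)$, with $\Psi$ strictly increasing and $1$-Lipschitz (Caffarelli, 2000).

**(F4)** For a real variable $U$ with differential entropy $h(U)$, let $\mathcal N(U)=e^{2h(U)}/(2\pi e)$. Then $\mathcal N(U)\le\mathrm{Var}\,U$. If $N$ is independent of $U$, the entropy power inequality gives $\mathcal N(\rho U+\sigma N)\ge\rho^2\mathcal N(U)+\sigma^2$.

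Finally, if $\gamma_A$ is $\gamma$ conditioned on $A$ and $v$ is its mean, direct calculation gives

$$\mathrm{KL}\big(\gamma_A\,\|\,\mathrm{Normal}(v,I)\big)=-\log\gamma(A)-\tfrac12|v|^2. \tag{4}$$

## B PROOF OF THEOREM 1

### B.1 EXCESS AS AN AVERAGE DIVERGENCE

For $s\in(0,1]$, write $Y=\sqrt{1-s}\,Z+\sqrt s\,G$ with $Z,G\sim\gamma$ independent. Put $T=\mathrm{Idx}_l(Y)$ and

$$h_l(s)=H(T\mid Z),\qquad v=\mathbb E[G\mid Z,T],\qquad D_l(s)=h_l(s)-\tfrac12\mathbb E|v|^2.$$

Then $h_l(1)=R_l$ and $h_l(\sigma^2)=APE(\mathrm{Idx}_l)$. Applying (4) conditionally on $Z$ shows that $D_l(s)\ge0$.

**Lemma 1.** *Let $S$ have density $\sigma^2/(\rho^2s^2)$ on $[\sigma^2,1]$. Then $\Delta_l=\rho^2\,\mathbb E D_l(S)$. For $s\in[\sigma^2,1]$,*

$$sR_l\le h_l(s)\le sR_l+\Delta_l/\sigma^2. \tag{5}$$

*Proof.* Observing $Z$ is equivalent to observing $Y$ through a Gaussian channel with signal-to-noise ratio $t=1/s-1$. We have $I(T;Z)=I(Y;Z)-I(Y;Z\mid T)$. Apply (F2) to both terms and use the orthogonality of conditional expectations:

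$$\frac{d}{dt}I(T;Z)=\tfrac12\mathbb E\big|\mathbb E[Y\mid Z,T]-\mathbb E[Y\mid Z]\big|^2=\tfrac s2\mathbb E|v|^2.$$

Since $dt/ds=-s^{-2}$, this says $sh_l'(s)=\frac12\mathbb E|v|^2$. Hence $(h_l(s)/s)'=-D_l(s)/s^2$, and

$$h_l(s)=sR_l+s\int_s^1D_l(u)u^{-2}\,du.$$

Setting $s=\sigma^2$ gives the identity. Nonnegativity of $D_l$ gives (5). ∎

### B.2 AN INEQUALITY FOR NESTED PARTITIONS

**Lemma 2.** *Let $G\sim\gamma$ be independent of $\Theta$. Let $T_0,\dots,T_n$ be functions of $(\Theta,G)$, with $T_0$ constant. Suppose that $T_i$ determines $T_{i-1}$ and takes at most $e^{B_i}$ values for each value of $T_{i-1}$, where $B_i\ge\log2$. Put $H_i=H(T_i\mid\Theta)$ and $v_i=\mathbb E[G\mid\Theta,T_i]$. If $D\ge1$ and $H_i-\frac12\mathbb E|v_i|^2\le D$ for all $i$, then*

$$\sum_{i=1}^n\frac{H_i-H_{i-1}}{\sqrt{B_i}}\le14nD+2\sqrt{DH_n}.$$

*Proof.* Let $\mathcal F_i$ be generated by $(\Theta,T_i)$, and let $J_i$ be minus the logarithm of the conditional probability of the observed $T_i$ given $\Theta$. Define

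$$\delta_i=v_i-v_{i-1},\qquad r_i=J_i-J_{i-1}\ge0,\qquad \xi=G-v_n.$$

**Step 1: a likelihood ratio.** Set $W_i=J_i-\langle v_i,G\rangle+\frac12|v_i|^2$. Its mean is $H_i-\frac12\mathbb E|v_i|^2\le D$. Given $\Theta$, sum over the cells $A$ of $T_i$, with means $v_A$:

$$\mathbb E[e^{-W_i}\mid\Theta]=\sum_A\gamma(A)\int_Ae^{\langle v_A,g\rangle-|v_A|^2/2}\,d\gamma(g)\le1.$$

Since $x^+\le e^{x-1}$, it follows that $\mathbb E|W_i|\le D+2/e\le2D$. For $j\ge i$, put

$$W_{i,j}=\mathbb E[W_i\mid\mathcal F_j]=J_i-\langle v_i,v_j\rangle+\tfrac12|v_i|^2.$$

Then $\mathbb E|W_{i,j}|\le2D$ as well.

**Step 2: the geometry of the increments.** Expanding the definitions gives

$$\begin{aligned}
\langle v_i,\xi\rangle&=W_{i,n}-W_i,\\
\langle v_i,\delta_j\rangle&=W_{i,j-1}-W_{i,j}\qquad(i<j),\\
\tfrac12|\delta_i|^2-r_i&=W_{i-1,i}-W_{i,i}.
\end{aligned}$$

Therefore

$$\mathbb E|\langle\delta_i,\xi\rangle|\le8D,\qquad \mathbb E|\langle\delta_i,\delta_j\rangle|\le8D\ \ (i\ne j),\qquad \mathbb E\big|\tfrac12|\delta_i|^2-r_i\big|\le4D. \tag{6}$$

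**Step 3: the increments are long.** The bound on the number of values gives $\mathbb Ee^{r_i}\le e^{B_i}$, so $\mathbb E(r_i-B_i)^+\le1/e$. Also $\sqrt{r_i}\ge\min\{r_i,B_i\}/\sqrt{B_i}$ and $\mathbb Er_i=H_i-H_{i-1}$. With the last bound in (6), this yields

$$\frac{\mathbb E|\delta_i|}{\sqrt2}\ge\mathbb E\sqrt{r_i}-2\sqrt D\ge\frac{H_i-H_{i-1}}{\sqrt{B_i}}-\frac12-2\sqrt D. \tag{7}$$

**Step 4: comparison with a Gaussian.** Condition on $\mathcal F_n$ and consider $f(x)=\sum_i|\langle\delta_i,x\rangle|$. Its Gaussian mean is $\sqrt{2/\pi}\sum_i|\delta_i|$. It is Lipschitz with constant $\Lambda=\max_\pm|\sum_i\pm\delta_i|$, and $\Lambda^2\le\sum_{i,j}|\langle\delta_i,\delta_j\rangle|$.

The $\delta_i$ are martingale differences and $v_0=0$. Hence $\sum_i\mathbb E|\delta_i|^2=\mathbb E|v_n|^2\le2H_n$, where the inequality follows from (4). By (6),

$$\mathbb E\Lambda^2\le2H_n+8n^2D.$$

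Again by (4), the conditional law of $\xi$ has divergence $W_{n,n}$ from $\gamma$, and $\mathbb EW_{n,n}\le D$. Apply (F1) conditionally, take expectations, and use Cauchy–Schwarz:

$$\sqrt{2/\pi}\sum_i\mathbb E|\delta_i|\le\mathbb Ef(\xi)+\sqrt{2D\,\mathbb E\Lambda^2}\le12nD+2\sqrt{DH_n}.$$

Combining this with (7) proves the lemma, because $6\sqrt\pi+\frac52<14$ and $\sqrt\pi<2$. ∎

### B.3 PROOF

Take layers $0=l_0<l_1<\dots<l_n$ with excess at most $\Delta$, and put $a=1+\Delta$. Let $S$ be as in Lemma 1, independent of $Z$ and $G$. Lemma 1 allows us to apply Lemma 2 with

$$\Theta=(S,Z),\quad T_i=\mathrm{Idx}_{l_i}\big(\sqrt{1-S}\,Z+\sqrt S\,G\big),\quad B_i=(l_i-l_{i-1})\log k,\quad D=1+\Delta/\rho^2.$$

By (5), $H_i-H_{i-1}\ge\sigma^2B_i-\Delta/\sigma^2$. Since $H_n\le R$ and $B_i\ge\log2$, we obtain

$$\sum_{i=1}^n\sqrt{B_i}\le C\big(na+\sqrt{aR}\big). \tag{8}$$

Now suppose that $m\ge\varepsilon L$ of the layers $1,\dots,L$ have excess at most $\Delta$. For an integer $1\le n\le m$, select $n$ of them by taking every $\lfloor m/n\rfloor$-th one. Then $B_i\ge\varepsilon R/(2n)$, so the left side of (8) is at least $\sqrt{\varepsilon Rn/2}$. One of the two terms on the right is at least half of this, which gives

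$$a\ge c\min\big\{\sqrt{\varepsilon R/n},\ \varepsilon n\big\}.$$

Choose $n=\min\{m,\lceil(R/\varepsilon)^{1/3}\rceil\}$. Then

$$1+\Delta\ge c\min\{\varepsilon^{2/3}R^{1/3},\varepsilon^2L\}\ge c\,\varepsilon^2\min\{L,R^{1/3}\}.\qquad∎$$

## C PROOF OF THEOREM 2

### C.1 A PATH THAT NEVER FALLS FAR BEHIND

Consider the complete $m$-ary tree of depth $n$, with independent standard normal labels $\zeta_e$ on its edges. Put $r=n\log m$ and $\beta=\sqrt{2\log m}$. Write $e\le u$ if edge $e$ lies on the path to node $u$, and write $u_j$ for the ancestor of $u$ at depth $j$. Define

$$V_u=\sum_{e\le u}(\beta^2-\beta\zeta_e),\qquad M=\min_{\text{leaves }u}\ \max_{0\le j\le n}V_{u_j}\ge0.$$

Let $a_*=\max_u|\beta\sum_{e\le u}\zeta_e|$, where $u$ ranges over all nodes. This maximum involves at most $2e^r$ centered Gaussians of variance at most $2r$, so $\mathbb Ea_*^2\le Cr^2$. Since $V_u\le2r+a_*$,

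$$\mathbb EM^2\le\mathbb E\big(\max_uV_u\big)^2\le Cr^2. \tag{9}$$

Part (b) below is an expectation form of the upper bound of Fang & Zeitouni (2010), without the sharp constant.

**Lemma 3.** *(a) If $n=1$, then $\mathbb EM\le C\log(2+r)$. (b) If $m=2$, then $\mathbb EM\le Cn^{1/3}$.*

*Proof.* By (9), we may assume that $r$ is large.

(a) Let $t=3\log r$. Then

$$m\,\mathbb P(N\ge\beta-t/\beta)\ge m\beta^{-1}\phi\big(\beta-(t-1)/\beta\big)\ge r.$$

Hence $\mathbb P(M>t)\le e^{-r}$. Cauchy–Schwarz and (9) give $\mathbb EM\le t+Cre^{-r/2}$.

(b) Let $w=n^{1/3}$. In a binary tree of depth at most $n$, call a leaf $u$ *good* if $|V_{u_j}|\le w$ for every $j$. Put $Q=\sum_{u\text{ good}}e^{-V_u}$.

The factor $2e^{-\beta^2+\beta\zeta_e}$ is the density that shifts the mean of $\zeta_e$ to $\beta$. So $\mathbb EQ$ is the probability that a random walk with centered Gaussian steps of variance $\beta^2$ stays in $[-w,w]$. For a Brownian motion $B_t$, the process $\cos(\pi B_t/2w)e^{\pi^2t/8w^2}$ is a martingale. Stopping it on exit from $[-w,w]$ shows that

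$$\mathbb EQ\ge e^{-\pi^2\beta^2n/8w^2}\ge e^{-2w}.$$

For the second moment, group pairs of good leaves by their last common ancestor $z$. Distinct branches below $z$ are independent, and each has expected total relative weight $1/2$. Each depth $j$ therefore contributes at most

$$\mathbb E\sum_{z\text{ at depth }j}e^{-2V_z}\mathbf 1_{V_z\ge-w}\le e^w\,\mathbb E\sum_{z\text{ at depth }j}e^{-V_z}=e^w.$$

Thus a good leaf exists with probability at least $(\mathbb EQ)^2/\mathbb EQ^2\ge e^{-5w}/(n+1)\ge e^{-6w}$.

Apply this to the independent subtrees rooted at depth $j_0=\lceil7w/\log2\rceil$, measuring $V$ from their roots. With probability at least $1-\exp(-e^w)$, one of them has a good leaf. In that event, $M$ is at most $w$ plus the maximum of $V$ over depths up to $j_0$. By (9), this maximum has mean at most $Cj_0$, and the failure event contributes at most $Cn\exp(-e^w/2)$. ∎

### C.2 FROM PATHS TO PARTITIONS

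**Lemma 4.** *There is a measurable map from $\mathbb R^d$ to the leaves such that the depth-$j$ ancestor $T_j$ of the leaf of $Y$ satisfies, for all $j\le n$,*

$$\tfrac12\mathbb E\big|\mathbb E[Y\mid T_j]\big|^2\ge j\log m-\mathbb EM-C(1+r^2/d).$$

*Proof.* Draw independent vectors $g_e\sim\gamma$, independently of $Y$. Decompose $g_e=\zeta_eY/|Y|+g_e^\perp$ with $g_e^\perp\perp Y$. Given $Y$, the $\zeta_e$ are independent standard normals and are independent of the $g_e^\perp$. Send $Y$ to the first leaf $u$ attaining $M$, and put

$$z_j=\frac\beta{\sqrt d}\sum_{e\le u_j}g_e,\qquad a_j=\beta\sum_{e\le u_j}\zeta_e,\qquad b_j=\beta\sum_{e\le u_j}g_e^\perp.$$

Using $\beta^2=2\log m$, we have

$$j\log m-\langle z_j,Y\rangle+\frac{|z_j|^2}2=V_{u_j}+a_j\Big(1-\frac{|Y|}{\sqrt d}\Big)+\frac{a_j^2}{2d}+\frac{|b_j|^2-dj\beta^2}{2d}. \tag{10}$$

We bound the expected maximum over $j$ of each term on the right.

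- The first term gives $\mathbb EM$.
- The next two give at most $Cr/\sqrt d+Cr^2/d$, because $|a_j|\le a_*$ and $\mathbb E(1-|Y|/\sqrt d)^2\le2/d$.
- Given $Y$ and the labels, $b_j$ is a Gaussian random walk in dimension $d-1$. So $|b_j|^2-(d-1)j\beta^2$ is a martingale with final variance $8(d-1)r^2$. By Doob's inequality, the last term gives at most $Cr/\sqrt d$.

We can therefore fix the vectors $g_e$ so that the maximum of (10) over $j$ has mean at most $\mathbb EM+C(1+r^2/d)$. Now $z_j$ is a function of $T_j$, and so

$$\mathbb E\big[\langle z_j,Y\rangle-\tfrac12|z_j|^2\big]\le\tfrac12\mathbb E\big|\mathbb E[Y\mid T_j]\big|^2.\qquad∎$$

### C.3 PROOF

It remains to balance the partitions. List the leaf cells in tree order and assign them consecutive intervals of $[0,1)$, with lengths equal to their Gaussian measures. Map each cell onto its interval using the conditional CDF of the first coordinate. This defines a uniform variable $U=U(Y)$, and every node corresponds to an interval of values of $U$.

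The index $\lfloor KU\rfloor$ is exactly balanced. If $T_j$ has at most $K$ values, the two interval partitions have at most $2K$ nonempty intersections. Hence $H(T_j\mid\lfloor KU\rfloor)\le\log2$. Also $\mathbb E[X\mid T_j]=\rho\,\mathbb E[Y\mid T_j]$, so (F1) gives

$$H(\lfloor KU\rfloor\mid X)\le\log K-I(X;T_j)+\log2\le\log K-\tfrac{\rho^2}2\mathbb E\big|\mathbb E[Y\mid T_j]\big|^2+\log2. \tag{11}$$

Take $m=2$ and $n=\lfloor R/\log2\rfloor$. The indices $\mathrm{Idx}_l=\lfloor k^lU\rfloor$ are nested. Apply (11) with $K=k^l$ and $j=\lfloor R_l/\log2\rfloor$. Lemmas 3(b) and 4 give Theorem 2.

Taking instead $m=K$ and $n=j=1$, and using Lemma 3(a), gives the upper bound in Proposition 1. ∎

## D PROOF OF THEOREM 3

### D.1 SPLITTING A CONVEX NODE

**Lemma 5.** *Let $\Omega$ be convex with $\gamma(\Omega)>0$, and condition the model on $Y\in\Omega$. If $A\subset\Omega$ has conditional probability $p_0\in(0,1)$, then*

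$$\mathbb E\,\eta\big(\mathbb P(Y\in A\mid X)\big)\ge\psi(p_0).$$

*If equality holds, then up to a null set $A$ is the intersection of $\Omega$ with a halfspace, whose unit normal $u$ satisfies $\mathrm{Var}\langle u,Y\rangle=1$.*

*Proof.* Observe $\theta_t=tY+B_t$, where $B$ is an independent Brownian motion. At time $\tau=\rho^2/\sigma^2$, this is equivalent to observing $X$. The posterior $\nu_t$ has density proportional to

$$\mathbf 1_\Omega(y)\exp\big(\langle\theta_t,y\rangle-(1+t)|y|^2/2\big).$$

By the standard filtering equation, $p_t=\nu_t(A)\in(0,1)$ is a continuous martingale with quadratic variation $|q_t|^2dt$. Here $q_t=\mathrm{Cov}_{\nu_t}(\mathbf 1_A,Y)$ is continuous in $t$.

**Step 1: a speed limit.** Fix a unit vector $u$ and put $z=\Phi^{-1}(p_t)$. By (F3), under $\nu_t$ we can write $\sqrt{1+t}\,\langle u,Y\rangle=\Psi(N)$ with $\Psi$ strictly increasing and $1$-Lipschitz. Then

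$$\mathrm{Cov}(\mathbf 1_A,\Psi(N))\le\mathrm{Cov}(\mathbf 1_{N>-z},\Psi(N))\le\mathrm{Cov}(\mathbf 1_{N>-z},N)=\phi(z).$$

The first inequality holds because an upper level set maximizes the integral among sets of the same measure. The second holds because $x-\Psi(x)$ is nondecreasing. Maximizing over $u$ gives

$$|q_t|^2\le\phi(\Phi^{-1}(p_t))^2/(1+t). \tag{12}$$

Equality forces, for the maximizing $u$, that $A=\{N>-z\}$ almost surely and that $x-\Psi(x)$ is constant.

**Step 2: a concave value function.** For $t\le\tau$, put $a=\sqrt{(1+\tau)/(1+t)}$ and $b=\sqrt{a^2-1}$. With $z=\Phi^{-1}(p)$, define

$$F(t,p)=\mathbb E\,\eta(\Phi(az+bN)).$$

Then $F(0,p)=\psi(p)$ and $F(\tau,p)=\eta(p)$. The function $F$ is bounded, continuous, and smooth for $t<\tau$. Write $g(t,z)=F(t,\Phi(z))$. Gaussian integration by parts gives $g_t=-(g_{zz}+zg_z)/(2(1+t))$, and the chain rule gives $\phi(z)^2F_{pp}=g_{zz}+zg_z$. Thus

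$$F_t+\frac{\phi(z)^2}{2(1+t)}F_{pp}=0.$$

Completing the square in the Gaussian integral gives

$$F_p=\frac a{\phi(z)}\mathbb E\big[\eta'(\Phi(az+bN))\,\phi(az+bN)\big]=\mathbb E\,\eta'\!\Big(\Phi\Big(\frac{z+bN}a\Big)\Big).$$

Since $\eta''<0$, it follows that $F_{pp}<0$.

**Step 3: comparison.** Itô's formula gives

$$\mathbb E\eta(p_\tau)-\psi(p_0)=\frac12\,\mathbb E\int_0^\tau\big(-F_{pp}(t,p_t)\big)\left(\frac{\phi(\Phi^{-1}(p_t))^2}{1+t}-|q_t|^2\right)dt.$$

To justify this, stop when $p_t$ leaves $[1/n,1-1/n]$ or $t$ reaches $\tau-1/n$, and let $n\to\infty$. The left side converges because $F$ is bounded. The right side converges monotonically because its integrand is nonnegative by (12). This proves the inequality.

If equality holds, the continuous integrand vanishes at $t=0$. The equality case of (12) finishes the proof. ∎

### D.2 PROOF

**(a)** By the chain rule, $APE(\mathrm{Idx}_{j+1})-APE(\mathrm{Idx}_j)$ is the average, over nodes $\Omega$ of layer $j$, of

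$$\sum_{A\text{ child of }\Omega}\mathbb E\big[\eta(\mathbb P(Y\in A\mid X,Y\in\Omega))\ \big|\ Y\in\Omega\big]. \tag{13}$$

For convex $\Omega$, Lemma 5 bounds (13) below by $k\psi(1/k)$. Summing over $j<l$ gives $\Delta_l\ge l\lambda_k$.

To bound $\lambda_k$, let $t=\Phi^{-1}(1-1/k)\ge0$. Let $(X',Y')$ be the one-dimensional model conditioned on $Y>t$. Writing $\mathrm{KL}(U)$ for divergence from the standard normal, we have

$$\mathrm{KL}(Y')=\log k,\qquad k\psi(1/k)=\log k-\mathrm{KL}(X').$$

Now use $\mathrm{KL}(U)=\frac12(\mathbb EU^2-1-\log\mathcal N(U))$ and $\mathbb EX'^2-1=\rho^2(\mathbb EY'^2-1)$. With $q=\mathcal N(Y')$, (F4) gives

$$\lambda_k=\rho^2\mathrm{KL}(Y')-\mathrm{KL}(X')\ge\tfrac12\log(\rho^2q+\sigma^2)-\tfrac{\rho^2}2\log q.$$

If $\mu=\mathbb EY'>t$, then $q\le\mathrm{Var}\,Y'=1-\mu(\mu-t)<1$. Strict concavity of the logarithm gives $\lambda_k>0$.

For $t>0$, the variable $Y'-t$ is stochastically dominated by an exponential of rate $t$, so $q\le2/t^2$. Since $t^2\sim2\log k$, we get $\lambda_k\ge\frac{\rho^2}2\log\log k-C$ for large $k$. Together with positivity, this gives $\lambda_k\ge c\log(2+\log k)$ for all $k\ge2$.

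The root is convex, so the case of one layer of width $K$ also proves the lower bound in Proposition 1.

**(b)** By (13), minimizing a layer amounts to minimizing separately at each node. Suppose inductively that a node is $\Omega=\{y:\langle u_i,y\rangle>0,\ i\le j\}$, where $u_1,\dots,u_j$ are orthonormal and $j<L\le d$.

Take a unit vector $u$ orthogonal to every $u_i$. The pair $(\langle u,X\rangle,\langle u,Y\rangle)$ is independent of the remaining coordinates. Splitting by the sign of $\langle u,Y\rangle$ therefore costs exactly $2\psi(1/2)$, which is optimal by Lemma 5.

Conversely, both children of an optimal split must attain equality in Lemma 5. The split is then a hyperplane whose unit normal $u$ satisfies

$$1=\mathrm{Var}\big(\langle u,Y\rangle\mid Y\in\Omega\big)=1-\frac2\pi\sum_{i\le j}\langle u,u_i\rangle^2.$$

So $u$ is orthogonal to every $u_i$, and balance forces the hyperplane through the origin. This completes the induction. Each layer adds $2\psi(1/2)$ to APE, so $\Delta_l=l\lambda_2$. ∎

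## E PROOF OF COROLLARY 2

Put $R_l=l\log2$ and $E_l=R_l-\frac12\mathbb E|\mathbb E[Y\mid T_l]|^2$. The squared error at layer $l$ is $d-2R_l+2E_l$. For $d\ge L^2$,

$$0\le d\,2^{-2l/d}-(d-2R_l)\le2R_l^2/d\le1.$$

It therefore suffices to show that the infimum of $E=\max_lE_l$ is $\Theta(L^{1/3})$. Lemmas 3(b) and 4 give the upper bound.

For the lower bound, (4) gives $R_l-E\le H(T_l)\le R_l$. Apply Lemma 2 to any chosen layers, with $\Theta$ constant, $G=Y$ and $D=1+E$. Since $H_i-H_{i-1}\ge B_i-E$, inequality (8) holds with $a=1+E$ and an absolute constant. The selection of layers in Appendix B.3, with $\varepsilon=1$, gives $1+E\ge cL^{1/3}$. ∎
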